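# Active Automata Learning with Short Queries and Long Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^\lambda$ algorithm of Howar and Steffen keeps counterexamples out of its observations, but it still replays them on the system under learning. We ask whether this replay can be avoided and show that it can hardly be shortened. For targets with $n$ states, counterexamples of length $m$, and membership queries of length at most $\ell$, where $n^2\le\ell\le m$, the optimal running time over large alphabets is $(m/\ell)^{\Theta(n)}$ up to polynomial factors. For polynomially bounded $m\ge n^4$, a polynomial-time learner can save a fraction $\Theta(\log n/n)$ of the length. This is optimal for alphabets of logarithmic size, and optimal up to a factor $(\log\log n)^2$ for two letters. These lower bounds are unconditional and hold for randomized learners. We also determine, for every alphabet size, the cost of learning from short queries a model that passes long random tests.

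**Keywords:** Model Learning · Active Automata Learning · Counterexample Analysis · Lower Bounds

## 1 Introduction

Counterexamples in active automata learning are often much longer than necessary, and a line of work has reduced their influence on the learner. Angluin's $L^*$ stores all prefixes of a counterexample [3], Rivest and Schapire store one suffix [19], and TTT stores such a suffix only temporarily [10]. In the $L^\lambda$ algorithm of Howar and Steffen [8], no part of a counterexample enters the observations. For a target with $n$ states, all queries from which $L^\lambda$ builds its hypotheses are shorter than $2n$.

One use of long words remains: $L^\lambda$ runs suffixes of the counterexample on the system to decide which transition to expand. Short words determine the target completely, and the learner may read the counterexample at leisure. Can a learner then do without long membership queries altogether?

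We show that it cannot, and we determine the price of shortening them. Let counterexamples have length up to $m$ and queries length up to $\ell$. We extend $L^\lambda$ to a deterministic learner with overhead $(m/\ell)^{O(n)}$ and prove a matching lower bound for large alphabets. Even over two letters, halving the admissible length raises the running time from polynomial to $2^{\Omega(n/(\log\log m)^2)}$, provided that $m\ge n^4$. Angluin's theorem thus depends on queries that are almost as long as the counterexamples.

In practice, equivalence queries are often replaced by random tests. For a model that only has to pass uniformly random tests of length $m\ge16\ell$, we obtain the tight bound $(m/\ell)^{\Theta(n/\lceil\log_k m\rceil)}$ for every alphabet size $k$. Its proof rests on an inequality for absorption times of Markov chains.

**Outline.** Section 2 fixes notation. Section 3 describes the learning model and earlier work. The learning algorithm is presented in Sect. 4 and the lower bounds in Sect. 5. Random tests are treated in Sect. 6.

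## 2 Words and Automata

Let $\Sigma$ be an alphabet of size $k\ge2$. We write $\epsilon$ for the empty word, $w_{\le i}$ for the prefix of $w$ of length $i$, and $w_{>i}$ for the remaining suffix. Logarithms are binary unless indicated otherwise.

A Moore machine is a deterministic finite automaton with an output at every state. An *acceptor* is a Moore machine with outputs $0$ and $1$. We write $\mathcal A(w)$ for the output of the state that $w$ reaches in $\mathcal A$. Our upper bounds hold for Moore machines, and our lower bounds hold already for acceptors.

The target is a machine $\mathcal L$ with at most $n$ states. For a set $V$ of suffixes, $x\equiv_V x'$ means that $\mathcal L(xv)=\mathcal L(x'v)$ for all $v\in V$. Throughout, we assume $n\ge64$ and $n^2\le\ell\le m$, and we put

$$\rho=m/\ell,\qquad \mu=\lceil\log_k m\rceil,\qquad b=\ell-2n .$$

## 3 MAT Learning with Short Queries

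**The Model.** A membership query returns $\mathcal L(w)$. An equivalence query presents an explicitly given machine $\mathcal H$. The teacher returns a word $w$ with $|w|\le m$ and $\mathcal H(w)\ne\mathcal L(w)$ if there is one, and otherwise accepts. For hypotheses with at most $n$ states, acceptance means equivalence, because $m\ge2n$.

**Definition 1.** *A learner is $\ell$-bounded if all its membership queries have length at most $\ell$.*

The learner knows $n$, $m$ and $\ell$, and it sees every counterexample in full. Lower bounds in this model apply to learners that, for every target and teacher, have a hypothesis accepted within the stated resources with probability at least $1/2$.

**Earlier Work.** Angluin showed that neither membership queries alone [2] nor equivalence queries alone [4] permit polynomial-time learning. Later lower bounds count the queries of learners that use both kinds without a limit on length [6,15]. Other work assumes that the teacher returns smallest counterexamples [9], or bounds queries and counterexamples by the same length [11]. Removing loops is a known heuristic for shrinking counterexamples in testing [14].

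For $\ell$-bounded learners we know of no earlier general upper bound better than exhaustive search, which costs a factor $k^n$, and of no superpolynomial lower bound. Figure 1 summarizes our results.

| Teacher | Range | Lower bound | Upper bound |
|---|---|---|---|
| MAT | $k\ge m^{\Omega(1)}$ | $\rho^{\Omega(n)}$ | $\rho^{O(n)}$ |
| MAT | $k\ge4\log m$, $\rho\le2$, $m\ge n^4$ | $\rho^{\Omega(n)}$ | $\rho^{O(n)}$ |
| MAT | $k=2$, $\rho\le2$, $m\ge n^4$ | $\rho^{\Omega(n/(\log\log m)^2)}$ | $\rho^{O(n)}$ |
| MAT | $k=2$, $\rho\ge m^{\Omega(1)}$ | $2^{\Omega(n)}$ | $2^n$ |
| None (Sect. 6) | $k\ge2$, $\rho\ge16$ | $\rho^{\Omega(n/\mu)}$ | $\rho^{O(n/\mu)}$ |

**Fig. 1.** Running time of $\ell$-bounded learning, up to factors polynomial in $k$, $n$ and $m$.

**Lazy Refinement.** We use the observation table version of $L^\lambda$. Let $\lfloor x\rfloor$ denote the state that $x$ reaches in the current hypothesis $\mathcal H$.

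**Proposition 1 (Howar and Steffen [8]).** *With every hypothesis, $L^\lambda$ holds sets $Sp$ and $V\ni\epsilon$ of at most $n$ words each, all shorter than $n$. The states of $\mathcal H$ are the words of $Sp$, no two of which are $\equiv_V$-equivalent. Moreover, $\lfloor u\rfloor=u$ for $u\in Sp$, and $\mathcal H(x)=\mathcal L(\lfloor x\rfloor)$. From a counterexample $w$, the algorithm computes in polynomial time a hypothesis with more states, using queries shorter than $n+\max(n,|w|)$.*

*Proof.* We recall the argument, since the bound on query length is only implicit in [8]. Both sets start as $\{\epsilon\}$. The set $Sp$ stays prefix-closed, its words stay pairwise distinguishable, and $V$ stays suffix-closed. Two rules are applied exhaustively, for $u,u'\in Sp$, $a\in\Sigma$ and $v\in V$:

- If $ua$ is $\equiv_V$-equivalent to no word of $Sp$, add it to $Sp$.
- If $u\equiv_Vu'$ but $\mathcal L(uav)\ne\mathcal L(u'av)$, add $av$ to $V$.

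The second rule splits a class of target states, so the size and length bounds follow. When neither rule applies, the classes of $Sp$ form a hypothesis.

Suppose that $uy$ is a counterexample, with $u\in Sp$ and $y$ a suffix of $w$. Call $i$ *bad* if some $u'\in Sp$ in the class reached by $uy_{\le i}$ has $\mathcal L(u'y_{>i})\ne\mathcal H(uy)$. Index $0$ is bad and $|y|$ is not. Take a bad $i$, with witness $u'$, such that $i+1$ is not bad. Then $y_{>i+1}$ separates $u'y_{i+1}$ from all words of $Sp$ in its class. Add this word to $Sp$, apply the two rules, and repeat while such a counterexample exists.

Any two words of $Sp$ are always separated by a word of $V$ or by a suffix of $w$. Two words in one class would therefore yield another counterexample $uy$. So all classes are singletons at the end. □

## 4 The Learning Algorithm

The algorithm replaces each counterexample by a short one before handing it to $L^\lambda$. Removing loops in the product of target and hypothesis would give an exponent of order $n^2$. We avoid the product by comparing observed and predicted states, as Kearns and Vazirani do [13].

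**Exposed Words.** Call $x$ *exposed* if $x\not\equiv_V\lfloor x\rfloor$. This depends only on the pair of states that $x$ reaches in $\mathcal L$ and $\mathcal H$, and it can be tested with $2n$ queries. Proposition 1 has three consequences.

- **(E1)** Every counterexample is exposed, since $\epsilon\in V$.
- **(E2)** If $v\in V$ witnesses that $x$ is exposed, then $xv$ or $\lfloor x\rfloor v$ is a counterexample, since $\mathcal H$ gives both the same output.
- **(E3)** If $x$ and $x'$ reach the same target state and neither is exposed, then $\lfloor x\rfloor=\lfloor x'\rfloor$.

**Searching Counterexamples.** For a counterexample $w$, the learner searches a set $C(w)$ of words of length at most $b$, constructed in Lemma 2.

> Let $\mathcal H$ be the first hypothesis of $L^\lambda$. While the teacher returns a counterexample $w$:
>
> 1. Test the words of $C(w)$ until an exposed word $x$ with witness $v$ is found.
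> 2. Pass to $L^\lambda$ one of $xv$ and $\lfloor x\rfloor v$ that is a counterexample, and let $\mathcal H$ be the resulting hypothesis.

**Algorithm 1:** $L^\lambda$ with queries of length at most $\ell$.

**Correctness and Complexity.** For words $y_1,\dots,y_N$ and $I\subseteq\{1,\dots,N\}$, let $y_I$ be the concatenation of the $y_i$ with $i\in I$, in increasing order of $i$.

**Lemma 1.** *Let $xy_1\cdots y_Nz$ be exposed, and let the words $xy_1\cdots y_i$, $0\le i\le N$, reach at most $t$ target states. Then $xy_I$ or $xy_Iz$ is exposed for some $I$ with $|I|\le t$.*

*Proof.* Assume that no $xy_I$ with $|I|\le t$ is exposed. For each $i$ we construct $I\subseteq\{1,\dots,i\}$ with two properties. First, $xy_I$ and $xy_1\cdots y_i$ reach the same pair of states. Second, the words $xy_J$, for the initial segments $J$ of $I$, reach distinct target states among the given $t$. In particular $|I|<t$.

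Start with $I=\emptyset$. To pass from $i$ to $i+1$, let $I'=I\cup\{i+1\}$, which has the first property. If it also has the second, keep it. Otherwise $xy_{I'}$ reaches the same target state as $xy_J$ for an initial segment $J$ of $I$. Neither word is exposed, so by (E3) they reach the same pair of states, and we keep $J$.

For $i=N$, the word $xy_Iz$ reaches the same pair of states as the given exposed word. □

**Lemma 2.** *From an exposed word $w$ with $|w|\le m$ one can enumerate, without queries, a set $C(w)$ of $O(m^2)\cdot\min\{k,e\rho,\rho^{16}\}^n$ words of length at most $b$, one of which is exposed.*

*Proof.* If $|w|\le b$, take $\{w\}$. Otherwise use the smallest of the following sets.

**1) All short words.** Take all words of length at most $n$. There are fewer than $2k^n$, and one is exposed by Lemma 1, applied to the letters of $w$.

**2) Few pieces.** Cut $w$ into $N$ pieces of length $\lfloor b/n\rfloor$, the last possibly shorter, and take all $y_I$ with $|I|\le n$. One of them is exposed by Lemma 1. Since $\lfloor b/n\rfloor\ge(\ell/n)(1-3/n)$, we have $n<N\le n\rho(1+O(1/n))$. The number of words is at most $(eN/n)^n=O((e\rho)^n)$.

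**3) Local deletions.** Let $d=|w|-b$, and note that $(m/b)^n=O(\rho^n)$. If $d>b/4$, then $e<(m/b)^5$, and the second set already has size $O(\rho^{6n})$. So let $d\le b/4$, and put $g=\lfloor b/(4d)\rfloor$ and $t=\lfloor n/g\rfloor$. Then $t\le8nd/b\le d/2$.

Take all prefixes $w_{\le i}$ with $i\le b$, and all words $w_{\le i}w_{>j}$ with $i+d\le j\le b$. If $t\ge1$, consider also the $g$ *windows* of positions $4dj,\dots,4dj+3d$, for $0\le j<g$. For each window write $w=xy_1\cdots y_{2t}z$, where the $y_i$ divide the window into pieces whose lengths differ by at most one. Take all $xy_I$ and $xy_Iz$ with $|I|\le t$. At least $3d/2-t\ge d$ letters are deleted, so all these words have length at most $b$.

Suppose that no prefix of length at most $b$ is exposed. If two such prefixes reach the same target state and differ in length by at least $d$, then the corresponding word $w_{\le i}w_{>j}$ is exposed by (E3). Otherwise the windows visit disjoint sets of target states. One of them then visits at most $t$ states, and Lemma 1 applies to it.

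The set has $O(m^2)\cdot4^t$ elements. Since $2^x\le1+x$ on $[0,1]$,

$$4^t\le2^{16nd/b}\le(1+d/b)^{16n}\le(m/b)^{16n}=O(\rho^{16n}).\qquad\square$$

By (E1), (E2) and Lemma 2, every iteration of Algorithm 1 passes a counterexample shorter than $b+n$ to $L^\lambda$. By Proposition 1, the hypothesis grows and no query is longer than $b+2n=\ell$. We obtain the following theorem.

**Theorem 1.** *Algorithm 1 is deterministic and $\ell$-bounded. It learns $\mathcal L$ with at most $n$ equivalence queries, each with at most $n$ states, in time $\mathrm{poly}(k,n,m)\cdot\min\{k,e\rho,\rho^{16}\}^n$.* □

## 5 Lower Bounds

We use Angluin's method of approximate fingerprints [4] in the following form.

**Lemma 3.** *Suppose that a random target has these two properties:*

1. *Every fixed word of length at most $\ell$ is accepted with probability at most $\beta$.*
2. *For every acceptor $\mathcal H$ with at most $h$ states, some word $f(\mathcal H)$ of length at most $m$ is a counterexample with probability at least $1-\beta$.*

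*Then an $\ell$-bounded learner whose hypotheses have at most $h$ states needs at least $1/(2\beta)$ queries. Every $\ell$-bounded learner needs time at least $\min\{h,1/(2\beta)\}$.*

*Proof.* The teacher returns $f(\mathcal H)$ whenever it is a counterexample. Fix the learner's coins, and consider the run in which all membership queries are answered by $0$ and all equivalence queries by $f(\mathcal H)$. This run does not depend on the target, and no hypothesis is accepted in it. The actual run departs from it within $q$ queries with probability at most $q\beta$. Averaging over the coins gives $q\beta\ge1/2$. For the second claim, note that a learner cannot write down more than $h$ states in $h$ steps. □

**Hidden Blocks.** We read words as sequences of *blocks* of $\mu$ letters, ignoring an incomplete last block. Let

$$r=\left\lfloor\frac{n-1}{2\mu-1}\right\rfloor,\qquad M=\left\lfloor\frac m{r\mu}\right\rfloor .$$

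We assume $r\ge1$, since the bounds below are otherwise trivial. Then $r\mu\le n-1$, and hence $M\ge m/n\ge\rho n$. As $rM\le k^\mu$, we can fix disjoint sets $\Gamma_1,\dots,\Gamma_r$ of $M$ blocks each.

Choose $s_i\in\Gamma_i$ uniformly and independently. The target accepts a word if its block sequence contains $s_1,\dots,s_r$ as a subsequence. Waiting for $s_i$ takes $2\mu-1$ states, which record the position in the block and whether it has matched so far. With an accepting sink, there are at most $n$ states.

A *full word* lists the blocks of $\Gamma_1$ in some order, then those of $\Gamma_2$, and so on. Full words have length at most $m$ and are accepted by every target.

**Lemma 4.** *A word of length at most $\ell$ is accepted with probability at most $e\rho^{-r}$.*

*Proof.* If the word contains $N_i$ distinct blocks of $\Gamma_i$, the probability is at most $\prod_iN_i/M$. We have $\sum_iN_i\le\ell/\mu$ and $\mu rM>m-n\ge m(1-1/n)$. By the inequality of arithmetic and geometric means, the product is at most $\rho^{-r}(1-1/n)^{-r}\le e\rho^{-r}$. □

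A large hypothesis could reject all short words. To handle this case we use a cut-and-paste argument of the kind known from lower bounds for counting distinct elements in a stream [1,7]. We also need McDiarmid's inequality [17]: if a function $X$ of $g$ independent variables changes by at most $1$ when one variable changes, then $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/g}$.

**Lemma 5.** *Property 2 of Lemma 3 holds with $h=\ell$ and $\beta=e\rho^{-r}$. It also holds with $h=\rho^{n/64}$ and $\beta=\rho^{-r/8}$.*

*Proof.* If $\mathcal H$ rejects a full word, take that word. So let $\mathcal H$ accept all full words. If it has at most $\ell$ states, it accepts a word shorter than $\ell$, and Lemma 4 gives the first claim.

For the second claim, fix a state $q$ of $\mathcal H$ and an index $i$. We find an ordering of $\Gamma_i$ and a sequence of $M$ blocks from $\Gamma_i$, with at most $\rho^{-1/8}M$ distinct ones, that lead from $q$ to the same state.

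Let $K=\lceil2\rho^{1/8}\rceil$ and $g=\lfloor M/K\rfloor$. Arrange $gK$ blocks of $\Gamma_i$ in $g$ rows with columns indexed by $\mathbb Z_K$, and let the word $Z$ list the remaining blocks. For $c\in\mathbb Z_K^g$, let $A(c)$ list one block from each row, taken from the column given by $c$. Write $c+j$ for the result of adding $j$ to all coordinates. Then

$$A(c)\,A(c+1)\cdots A(c+K-1)\,Z$$

is an ordering of $\Gamma_i$. Run $\mathcal H$ on it from $q$, and record the state after each of the first $K$ factors. A set $F\subseteq\mathbb Z_K^g$ of density at least $h^{-K}$ shares one record. For any $c^0,\dots,c^{K-1}\in F$, the word

$$A(c^0)\,A(c^1+1)\cdots A(c^{K-1}+K-1)\,Z\tag{1}$$

has the same record and the same final state.

Let $X_j$ be the Hamming distance from a uniform $z\in\mathbb Z_K^g$ to $F+j$. McDiarmid's inequality gives $h^{-K}\le\Pr[X_j=0]\le e^{-2(\mathbb EX_j)^2/g}$, so $\mathbb EX_j\le\sqrt{M\ln h/2}$. Fix $z$ with $\sum_jX_j\le K\sqrt{M\ln h/2}$, and choose each $c^j+j$ nearest to $z$. The number of distinct blocks in (1), divided by $M$, is at most

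$$\frac1K+K\sqrt{\frac{\ln h}{2M}}+\frac KM\le\Big(\frac12+\frac38+\frac3{64}\Big)\rho^{-1/8}\le\rho^{-1/8}.$$

Here we used $M\ge\rho n$, $K\le3\rho^{1/8}$ and $\ln\rho\le2\sqrt\rho$.

Apply this for $i=1,\dots,r$ in turn, starting from the initial state. The concatenation of the words (1) reaches the same state as a full word, so $\mathcal H$ accepts it. The target accepts it with probability at most $\rho^{-r/8}$. □

Lemmas 3 to 5 give our first lower bound.

**Theorem 2.** *Let $r=\lfloor(n-1)/(2\mu-1)\rfloor$. Every $\ell$-bounded learner needs time at least $\rho^{r/64}/(2e)$. If its hypotheses have at most $\ell$ states, it needs at least $\rho^r/(2e)$ queries.* □

For $k\ge m$ we have $r=n-1$. The second bound then matches Theorem 1 up to a polynomial factor and the constant $e$ in the base.

**Hidden Counters.** Over two letters, the preceding construction spends $\Theta(\log m)$ states per secret. We reduce this exponentially by forcing the input to spell out a binary counter. Labelling counter bits with addresses is an idea of Stockmeyer [21]. We check the counter with polynomial fingerprints, using that a nonzero polynomial of degree at most $a$ over a finite field $\mathbb F$ vanishes at a random point with probability at most $a/|\mathbb F|$ [20].

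Let $a=\lceil\log\log m\rceil$ and $N=2^a$. A *record* consists of an $a$-bit address, least significant bit first, followed by a data bit. A *row* is a sequence of records that ends with its first record of address $N-1$. It is *final* if all its data bits are $1$. Let $Y$ be the set of sequences of rows that end with their first final row. This set is prefix-free.

A row with addresses $0,\dots,N-1$ and data bits $c_0,\dots,c_{N-1}$ encodes the number $c=\sum_ic_i2^i$. For $1\le R\le2^N$, let $y_R\in Y$ consist of the rows encoding $2^N-R,\dots,2^N-1$.

**Lemma 6.** *For every such $R$ there is a random automaton with $O(a^2)$ states and an exit state that can first be reached only by a word of $Y$. The word $y_R$ always reaches the exit. Every other word of $Y$ does so with probability at most $3/4$. If records are encoded as single letters, $O(1)$ states suffice.*

*Proof.* Let $\mathbb F$ have characteristic $2$ and size between $2a$ and $4a$. Choose independently and uniformly a point $z\in\mathbb F^a$ and $\mathbb F_2$-linear maps $\alpha:\mathbb F_2^a\to\mathbb F_2$ and $\psi:\mathbb F\to\mathbb F_2$. For an address $i$ with bits $i_1,\dots,i_a$, put $z^i=\prod_jz_j^{i_j}$. For an $N$-bit number $c$, put $\gamma(c)=\sum_ic_i\psi(z^i)\in\mathbb F_2$.

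Distinct addresses have different $\alpha$-values with probability $1/2$. For $c\ne c'$, the polynomial $\sum_i(c_i+c'_i)z^i$ is nonzero and has degree at most $a$. Hence $\gamma(c)\ne\gamma(c')$ with probability at least $1/4$.

The automaton holds two expected bits, initially $\alpha(0)$ and $\gamma(2^N-R)$.

- While reading address $i$, it computes $\alpha(i)$, $\alpha(i+1\bmod N)$ and $z^i$. It compares $\alpha(i)$ with the first expected bit, and replaces that bit by $\alpha(i+1\bmod N)$.
- While reading a row that encodes $c$, it accumulates $\gamma(c)$ and $\gamma(c+1\bmod2^N)$. At the end of the row it compares and replaces the second expected bit in the same way. On malformed rows it performs the same updates.

Each increment needs one carry bit, and the carries also signal the end of a row and whether the row is final. A failed comparison leads to a rejecting sink. Otherwise the end of a final row leads to the exit. A state consists of a position in a record, an element of $\mathbb F$, and $O(1)$ bits. Only these bits are needed between records, which proves the size bounds.

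The word $y_R$ passes all comparisons. Any other word of $Y$ has a first incorrect address or, if all addresses are correct, a first row with an incorrect value. The corresponding comparison fails with probability at least $1/4$. □

**Theorem 3.** *Let $m\ge n^4$. Put $\sigma=1$ if $k\ge4\log m$, and $\sigma=(\log\log m)^2$ otherwise. For an absolute constant $c>0$, every $\ell$-bounded learner needs time at least $c\cdot2^{c(1-\ell/m)n/\sigma}$.*

*Proof.* There are $2N\le4\log m$ records, so Lemma 6 provides automata with $s=O(\sigma)$ states over $\Sigma$. Unused letters lead to the sink. Let $p=\lfloor n/(2s)\rfloor$; the claim is trivial if $p=0$. A well-formed row has length $W\le N(a+1)\le\sqrt m$. Put $R=\lfloor(m-n^3)/(pW)\rfloor$, so that $1\le R\le2^N$ and

$$m(1-2/n)\le p\,|y_R|\le m-n^3 .$$

Connect $p$ independent copies of the automaton in series, and call the result the *lock*. The word $y_R^p$ always passes it. Any word that passes it begins with $p$ words of $Y$, and this factorization does not depend on the random choices. In a word of length at most $\ell$, at most $\ell/|y_R|\le p\ell/m+3$ factors equal $y_R$. By independence, such a word passes with probability at most

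$$(3/4)^{p(1-\ell/m)-3}.\tag{2}$$

Behind the lock, place the hidden-block target for the parameters $n'=\lfloor n/2\rfloor$, $\ell'=n'^2$ and $m'=n'^3$. By the choice of $c$ we may assume $n'\ge64$. The whole target has at most $n$ states, and (2) gives Property 1 of Lemma 3.

Given $\mathcal H$, apply Lemma 5 to $\mathcal H$ started in the state reached by $y_R^p$, and prefix the resulting word with $y_R^p$. Its length is at most $m$. Since $m'/\ell'=n'$ and there are $\Omega(n/\log n)$ hidden blocks, Property 2 holds with $h\ge2^{\Omega(n)}$ and $\beta\le2^{-\Omega(n)}$. Lemma 3 completes the proof. □

**Consequences.** Theorems 1 and 3 locate the limit of polynomial-time learning.

**Corollary 1.** *Let $k$ and $m\ge n^4$ be polynomially bounded in $n$. If $k\ge4\log m$, then $\ell$-bounded learning in polynomial time is possible if and only if*

$$1-\ell/m=O(\log n/n).$$

*For every $k\ge2$ this condition is sufficient, and $1-\ell/m=O(\log n\,(\log\log n)^2/n)$ is necessary. In particular, no learner with running time polynomial in $n$ and $m$ keeps the length of its queries polynomial in $n$.* □

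The lock also rules out hypotheses that are not automata, under a cryptographic assumption. It takes the place of the signatures with which Angluin and Kharitonov render membership queries useless [5]. Kearns and Valiant proved that PAC learning acceptors in polynomial time without membership queries, using any polynomially evaluable hypotheses, would allow RSA to be inverted in probabilistic polynomial time [12].

**Corollary 2.** *The same conclusion holds if the PAC learner, given examples of length at most $m$, may ask membership queries of length at most $m/2$.*

*Proof.* Let an unknown acceptor have at most $n/2$ states and examples of length at most $n$. Put $m=n^4$ and imagine the acceptor behind a random lock. Prefix every example with $y_R^p$, keep its label, and answer every membership query with $0$. The examples are correct for every lock. By (2), the polynomially many answers are all correct with probability $1-o(1)$. So we obtain a learner that uses no membership queries. □

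## 6 Random Tests

We now drop equivalence queries and weaken the goal. Using membership queries of length at most $\ell$, the learner must output, with probability at least $3/4$, a machine that disagrees with $\mathcal L$ on at most a fraction $\eta$ of $\Sigma^m$. We call this task *$\eta$-extrapolation*.

**Short and Long Walks.** We need to know how likely a short random test is to find a fault that a long one finds. The following proof uses the determinant formula for loop-erased walks (see [16]). Norris, Peres and Zhai [18] obtained related bounds on hitting times in terms of the number of states. The additional ingredient here is that our transition probabilities have denominator $k$.

**Lemma 7.** *Let $\tau\in\{1,2,\dots,\infty\}$ be the time at which a Markov chain enters a designated absorbing state. Suppose that the chain has at most $n$ other states and that all transition probabilities are multiples of $1/k$. For $4n<b\le m$ and $\nu=\min\{n,\ n\ln(2k)/\ln(b/(4n))\}$,*

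$$\Pr[\tau\le b]\ \ge\ \frac12\Big(\frac b{4em}\Big)^{\nu}\Pr[\tau\le m].$$

*Proof.* Let $Q$ be the set of the other states from which absorption is possible. We may assume that it contains the initial state. For $S\subseteq Q$, the transition matrix $P_S$ restricted to $S$ has spectral radius below $1$. Therefore

$$d_S=\det(I-P_S)=\exp\Big(-\sum_{j\ge1}\operatorname{tr}(P_S^j)/j\Big)\in(0,1],$$

and the polynomial

$$D_S(x)=\det((1+x)I-P_S)=\sum_{S'\subseteq S}d_{S'}\,x^{|S|-|S'|}$$

has nonnegative coefficients. For $D=D_Q$ we get $D(1)\le2^n$. We also get $D(0)\ge k^{-n}$, because $k^nD(0)$ is a positive integer.

For $x>0$ let $G(x)=\mathbb E[(1+x)^{-\tau}]$. This is the entry at the initial state of $((1+x)I-P_Q)^{-1}\mathbf a$, where $\mathbf a$ holds the one-step absorption probabilities. Apply Cramer's rule, and group the permutations in the numerator by their cycle through the initial state. This gives

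$$G(x)D(x)=\sum_\pi\Pr[\pi]\,D_{Q\setminus\pi}(x),$$

where $\pi$ ranges over the simple paths from the initial state to absorption. Thus $GD$ is nondecreasing.

The function $\varphi(x)=xD'(x)/D(x)$ is the mean degree of the terms of $D$, weighted by their values at $x$. It is therefore nondecreasing and at most $n$. For $0<x\le4n/b$,

$$\varphi(x)\ln\frac b{4n}\le\int_{4n/b}^1\varphi(t)\,\frac{dt}t\le\ln\frac{D(1)}{D(0)}\le n\ln(2k).$$

As $GD$ is nondecreasing, it follows that

$$-xG'(x)/G(x)\le\varphi(x)\le\nu\qquad\text{for }0<x\le4n/b.\tag{3}$$

Integrating (3) from $x_0=\nu/m$ to $x_1=4\nu/b$ yields

$$G(x_1)\ge\Big(\frac b{4m}\Big)^\nu G(x_0)\ge\Big(\frac b{4em}\Big)^\nu\Pr[\tau\le m].$$

By (3) again, and since $x_1<1$,

$$\mathbb E[\tau(1+x_1)^{-\tau}]=-(1+x_1)G'(x_1)\le\tfrac b2\,G(x_1).$$

So the event $\tau>b$ contributes at most half of $G(x_1)$, and $\Pr[\tau\le b]\ge G(x_1)/2$. □

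**Correctness and Complexity.** The lemma shows that $L^\lambda$ with short random tests is optimal up to the constant in the exponent.

**Theorem 4.** *Let $\rho\ge16$ and $0<\eta<1/4$. Then $\eta$-extrapolation is possible in time $\mathrm{poly}(k,n,m,1/\eta)\cdot\rho^{96n/\mu}$, and it requires at least $\frac12(\rho/12)^r$ queries, with $r$ as in Theorem 2. Up to polynomial factors, its complexity is thus $\rho^{\Theta(n/\mu)}$.*

*Proof.* **1) Upper bound.** Consider a hypothesis of $L^\lambda$ with error above $\eta$. Let $\tau$ be the length of the shortest exposed prefix of a uniformly random infinite word. By (E1), $\Pr[\tau\le m]>\eta$. By (E3), before time $\tau$ the target state determines the hypothesis state. So $\tau$ is the absorption time of a chain as in Lemma 7. Since $4em/b\le\rho^3$, the lemma gives $\Pr[\tau\le b]\ge\eta\rho^{-3\nu}/2$. By Lemma 1 some word of length at most $n$ is exposed, so also $\Pr[\tau\le b]\ge k^{-n}$.

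If $\mu=1$, then $\nu\le n/\mu$. Otherwise $\mu\le2\log_km$, and there are two cases.

- If $m\le\ell^2$, then $b/(4n)\ge\sqrt\ell/8\ge\ell^{1/4}\ge m^{1/8}$. Hence $\nu\le16n/\log_km\le32n/\mu$.
- If $m>\ell^2$, then $k^n\le m^{2n/\mu}\le\rho^{4n/\mu}$.

In every case $\Pr[\tau\le b]\ge\theta$, where $\theta=\eta\rho^{-96n/\mu}/2$.

For each hypothesis, the learner draws $\lceil\ln(4n)/\theta\rceil$ random words of length $b$ and tests all their prefixes. If one is exposed, it proceeds as in Step 2 of Algorithm 1. Otherwise it outputs the hypothesis. Each of the at most $n$ hypotheses is wrongly output with probability at most $1/(4n)$.

**2) Lower bound.** We use blocks of $\mu$ letters again, and assume $r\ge1$. A word of length $m$ has $B=\lfloor m/\mu\rfloor\ge rM\ge64r$ blocks. The numbers $t/k^{j+1}$ with $0\le j<\mu$ and $1\le t\le k$ range from $k^{-\mu}\le1/B$ to $1$, and consecutive values differ by a factor of at most $2$. Fix one such number $p=t/k^{j+1}$ with $2r/B\le p\le4r/B$.

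Choose sets $S_1,\dots,S_r$ of blocks independently. Each is defined by a random word of length $j$, with which its blocks start, and a random set of $t$ letters, which contains their next letter. The target accepts if the block sequence has a subsequence in $S_1\times\dots\times S_r$. As before, it has at most $n$ states.

On random input, the expected number of blocks until acceptance is $r/p\le B/2$. By Markov's inequality, every such target accepts at least half of $\Sigma^m$. A fixed word of length at most $\ell$ has $B'\le(B+1)/\rho$ blocks, so a random target accepts it with probability at most

$$\binom{B'}rp^r\le(4eB'/B)^r\le(12/\rho)^r .$$

No machine is within $\eta$ of both such a target and the empty language. A learner with $q$ queries behaves on the random target as it does on the empty language, except with probability at most $q(12/\rho)^r$. Its success probability is thus at most $1/4+q(12/\rho)^r$, which gives the bound.

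The last claim follows from $\rho/12\ge\rho^{1/10}$ and $r\ge n/(2\mu)-2$. □

## 7 Conclusion

Counterexamples can be kept out of a learner's observations, as $L^\lambda$ shows, but an efficient learner must in the worst case ask queries of almost their full length. We have determined the cost of a tighter limit for large alphabets, and the cost of extrapolating to long random tests for all alphabets. Over two letters the tasks differ: for $\ell=m/16$ and polynomial $m\ge n^4$, extrapolation costs $2^{\Theta(n/\log n)}$, whereas exact learning costs at least $2^{\Omega(n/(\log\log n)^2)}$ even with a teacher. We do not know whether the factor $(\log\log n)^2$ can be removed.
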